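\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}

\title{Exact Linear Latent Dynamics up to Normalization\\ for Hyperbolic Gradient-Like Dissipative Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We construct exact finite-dimensional latent models, linear up to normalization, for a class of multistable partial differential equations. The class consists of smooth dissipative semiflows $S(t)$ that have a compact linearization, finitely many equilibria and periodic orbits (all hyperbolic), a Lyapunov function, and no superexponentially decaying perturbations. For every finite $k$ and every rate $\mu$, we obtain a $C^k$ encoder $\E$ on the whole phase space, a contraction semigroup of matrices $e^{t\Lambda}$, and a scale-invariant $C^k$ decoder $\D$. The code $\E(S(t)u)$ is exactly proportional to $e^{t\Lambda}\E(u)$, and $S(t)u=\D(e^{t\Lambda}\E(u))+O(e^{-\mu t})$ uniformly on bounded sets. No spectral gap, inertial manifold, nonresonance, or transversality is assumed. The hypotheses hold for dissipative gradient reaction--diffusion systems on tori and smooth bounded domains of any dimension, for an open dense set of forcings. On the torus, it follows that the Inertial Manifold Neural Operator can use one linear latent update, of one dimension, for all accuracies and horizons. The result can fail for $k=\infty$, and it fails in the presence of a horseshoe.

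\section{Introduction}
Many dissipative partial differential equations (PDEs) in phase separation, chemistry, and pattern formation have several competing long-time states. A solution may linger near a sequence of unstable patterns before it settles, and a small change in the initial condition may change the outcome. A reduced-order model of such a system has to reproduce the transitions as well as the final states.

Inertial manifold theory is the classical justification for these models \cite{FST,Robinson,Zelik}. A sufficiently large gap in the spectrum of the linear part yields a finite-dimensional ordinary differential equation whose solutions track those of the PDE. Arbitrarily large gaps yield $C^k$ extensions of this equation for every finite $k$ \cite{KZsmooth}. The gap condition has been circumvented on special domains \cite{MPS} and for classes of one-dimensional equations \cite{KZ,Kukavica}. However, normally hyperbolic inertial manifolds can fail to exist even for scalar reaction--diffusion equations \cite{MPSS}.

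Xie and Rowley \cite{XR} recently turned this theory into a learning architecture, the Inertial Manifold Neural Operator (IMNO). It encodes the initial condition once, evolves the code autonomously, and adds a residual that should decay. Their aim is stable prediction over long horizons, and their experiments recover latent phase portraits with several attractors. Their approximation theorem concerns a single time step and assumes a flow-normally hyperbolic inertial manifold with a continuous asymptotic phase. This leaves two questions. Does an exact autonomous code exist when no inertial manifold is available? How simple and how stable can its dynamics be?

The simplest latent dynamics would be linear, as in Koopman autoencoders \cite{Lusch,OR}. Exact linear coordinates are known on the basin of one stable equilibrium or periodic orbit \cite{KR,LM}. The Foias--Saut normal form \cite{FS} plays a similar role for Navier--Stokes flows that decay to rest. Multistability is a known obstacle. Koopman expansions break down along connecting orbits \cite{PK}, and dissipative systems with several attractors admit no continuous one-to-one linearization \cite{KA,LOS}.

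We show that a single scalar normalization removes this obstacle. Suppose that a smooth dissipative semiflow of parabolic type is gradient-like, that its equilibria and periodic orbits are hyperbolic, and that perturbations decay at most exponentially. Theorem~\ref{thm:main} then gives a $C^k$ code, defined for every initial condition, whose direction evolves exactly by a matrix exponential. The direction determines the solution up to an error that decays at any prescribed exponential rate. The estimate is uniform across basin boundaries, and the error vanishes on the global attractor.

Theorem~\ref{thm:rd} verifies the hypotheses for generically forced gradient reaction--diffusion systems in every space dimension. For these equations the reduced dynamics need no spectral gap and can be solved in closed form. The same proof embeds every smooth Morse--Smale flow on a closed manifold in a linear flow on projective space. To our knowledge, the statement is new in this finite-dimensional case as well.

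Section 2 gives the setting and the relevant earlier results. Section 3 states the main theorem, its consequence for IMNO, and its limitations. Section 4 treats examples, and Section 5 concludes. The main theorem is proved in the appendix.

\section{Background}
\subsection{Problem Setting}
Let $S(t)$, $t\ge0$, be a continuous semiflow on a real Banach space $X$. A \emph{critical element} is an equilibrium or a periodic orbit. An equilibrium $p$ is hyperbolic if $DS(1)(p)$ has no spectrum on the unit circle. A periodic orbit is hyperbolic if its only Floquet multiplier on the unit circle is the algebraically simple multiplier $1$. We make three assumptions.
\begin{enumerate}
\item[(A1)] \emph{Smoothness and dissipation.} The map $(t,u)\mapsto S(t)u$ is $C^\infty$ for $t>0$, and $DS(t)(u)$ is compact for $t>0$. Bounded sets have bounded orbits, and there is a compact global attractor $\A$.
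\item[(A2)] \emph{Hyperbolic gradient-like dynamics.} There are finitely many critical elements $\gamma_1,\dots,\gamma_m$, all hyperbolic. A continuous function $J:X\to\R$ is constant on each of them and strictly decreasing along every other orbit.
\item[(A3)] \emph{No superexponential decay.} If $w(t)=S(t)u-S(t)v$ with $u\ne v$, or $w(t)=DS(t)(u)\xi$ with $\xi\neq0$, then $\limsup_{t\to\infty}t^{-1}\log\|w(t)\|>-\infty$.
\end{enumerate}
We write $\mathcal B$ for the union of the basins of the stable critical elements.

\subsection{Inertial Manifold Neural Operators}
On $X=H^s(\T^d;\R^c)$, the manifold branch of IMNO computes
\begin{equation}\label{eq:imno}
h_0=\E_\theta(u),\qquad h_{n+1}=h_n+\Delta t\,f_\theta(h_n),\qquad u^M_n=\D_\theta(h_n),
\end{equation}
with $h_n\in\R^{d_h}$. In the theoretical architecture of \cite{XR}, the encoder applies a multilayer perceptron to finitely many Fourier coefficients, and the decoder produces finitely many coefficients in the same way. These classes approximate every continuous map $X\to\R^{d_h}$, respectively $\R^{d_h}\to X$, uniformly on compact sets \cite[Lemmas 4 and 5]{XR}. The target encoder in \cite{XR} is the asymptotic phase on an inertial manifold. The architecture itself does not require the decoded states to form an invariant manifold, and we will use this freedom.

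\subsection{Linear Latent Dynamics and Multistability}\label{sec:obstruction}
We recall the obstruction of \cite{LOS} in its simplest form; see also \cite{Boger}. Suppose that every orbit converges to one of finitely many equilibria, and that a continuous $\E:X\to\R^{d_h}$ satisfies $\E\circ S(t)=e^{t\Lambda}\E$. On the span of $\E(X)$, the matrices $e^{t\Lambda}$ converge. Hence $\lim_{t\to\infty}\E(S(t)u)$ is continuous in $u$. It takes finitely many values, so it is constant, and $\E$ cannot distinguish the equilibria.

This argument does not apply if only the direction of the code matters. There is a classical precedent. The Cole--Hopf formula $u=-2\nu\varphi_x/\varphi$ for the Burgers equation \cite{Hopf} uses a solution $\varphi$ of the heat equation only up to a scalar factor. We look for a finite-dimensional transformation of this kind.

\section{Projectively Linear Latent Models}
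\subsection{Exact Linearization up to Normalization}
A real matrix $\Lambda$ induces a flow on the unit sphere,
\[
\Phi_t(h)=\frac{e^{t\Lambda}h}{|e^{t\Lambda}h|},
\qquad\text{generated by}\qquad \dot h=\Lambda h-\langle\Lambda h,h\rangle h .
\]

\begin{theorem}[Exact projectively linear latent dynamics]\label{thm:main}
Assume (A1)--(A3), and let $1\le k<\infty$ and $\mu>0$. There exist $d_h\in\mathbb N$, a real $d_h\times d_h$ matrix $\Lambda$, and $C^k$ maps
\[
\E:X\to\mathbb S^{d_h-1},\qquad \D:\R^{d_h}\setminus\{0\}\to X,\qquad \D(\alpha h)=\D(h)\ \text{ for }\alpha\ne0,
\]
with the following properties.
\begin{enumerate}
\item For all $u\in X$ and $t\ge0$,
\begin{equation}\label{eq:closure}
\E(S(t)u)=\Phi_t(\E(u)).
\end{equation}
\item For every bounded $B\subset X$ there is a constant $C_B$ such that
\begin{equation}\label{eq:track}
\|S(t)u-\D(e^{t\Lambda}\E(u))\|\le C_Be^{-\mu t},\qquad u\in B,\quad t\ge0 .
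\end{equation}
In particular, $\D\circ\E$ is the identity on $\A$.
\item We have $\|e^{t\Lambda}\|\le1$ for $t\ge0$. For every compact $K\subset\mathcal B$, the norm $|e^{t\Lambda}\E(u)|$ is bounded away from zero, uniformly in $u\in K$ and $t\ge0$.
\end{enumerate}
\end{theorem}

Appendix A contains the proof. The main difficulty is that $\Phi_t$ is invertible, whereas a parabolic semiflow cannot be run backward. Linear coordinates near a saddle therefore cannot simply be transported downstream. We build the encoder from the stable states upward. At each saddle, we reconstruct its local coordinates from the code already available downstream, accurately enough that the reconstruction extends smoothly across the stable manifold. The decoder is then built in the opposite order.

\begin{remark}
Several ingredients have classical models. The local analysis follows Sternberg's division into a formal step and a flat correction \cite{Sternberg}, adapted here to a noninvertible map. Resonances are absorbed into Jordan blocks, much as in \cite{FS}. Generalized eigenfunctions attached to critical points occur, as distributions, in the spectral theory of Morse--Smale gradient flows \cite{DR}. The use of tensor products is borrowed from projective embeddings in algebraic geometry, where Sumihiro's theorem \cite{Sumihiro} is an analogue for algebraic group actions.
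\end{remark}

\subsection{Long-Horizon Approximation by IMNO}
By part 3, the latent update never amplifies an error in the code. All sensitivity to the initial condition comes from the singularity of the decoder at $h=0$.

\begin{corollary}[One linear update for all horizons]\label{cor:imno}
Assume (A1)--(A3) on $X=H^s(\T^d;\R^c)$, and fix $\mu,\Delta t>0$. Take $d_h$ and $\Lambda$ from Theorem~\ref{thm:main} with $k=1$, and put $f_\theta(h)=(e^{\Delta t\Lambda}-I)h/\Delta t$. For every compact $K\subset X$, $\varepsilon>0$, and $T<\infty$, there are an IMNO encoder and decoder for which \eqref{eq:imno} satisfies
\[
\|S(n\Delta t)u-u^M_n\|\le C_Ke^{-\mu n\Delta t}+\varepsilon,\qquad u\in K,\quad 0\le n\Delta t\le T .
\]
The constant $C_K$ is independent of $\varepsilon$ and $T$. If $K\subset\mathcal B$, one may take $T=\infty$.
\end{corollary}

\begin{proof}
In both cases the exact codes $e^{t\Lambda}\E(u)$ lie in a shell $r\le|h|\le1$ with $r>0$. Choose $\D_\theta$ within $\varepsilon/2$ of $\D$ on $r/2\le|h|\le2$. Choose $\E_\theta$ within $\eta<r/2$ of $\E$ on $K$. Then $|h_n-e^{n\Delta t\Lambda}\E(u)|\le\eta$ for all $n$. For small $\eta$, uniform continuity of $\D$ on the larger shell and \eqref{eq:track} give the claim.
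\end{proof}

For a given tolerance $\varepsilon$, the residual branch is therefore needed only during an initial time of order $\mu^{-1}\log(C_K/\varepsilon)$.

\subsection{Limits of the Linearization}
\begin{proposition}\label{prop:sharp}
Assume (A1). Let $\E:X\to\mathbb S^{d_h-1}$ be a $C^1$ map that satisfies \eqref{eq:closure} and is injective on $\A$.
\begin{enumerate}
\item Every $\omega$-limit set is minimal. In particular, there is no horseshoe.
\item No two distinct trajectories on $\A$ approach each other superexponentially.
\item Let $a\in(0,1)$ be irrational. The equation $u_t=\Delta u+u(1-u)(u-a)$ on $\T^d=(\R/2\pi\mathbb Z)^d$ satisfies (A1)--(A3), but no such $\E$ is $C^\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
By the Jordan form, $e^{t\Lambda}h=t^le^{bt}(q(t)+o(1))$, where $q$ is quasi-periodic and bounded away from zero. Thus the $\omega$-limit sets of $\Phi$ are minimal, which gives part 1. Part 2 holds because $\E$ is Lipschitz on $\A$ and $\Phi_{-t}$ has Lipschitz constant $O(e^{Ct})$.

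In part 3, the derivative of the nonlinearity is less than $1/3$. By the Poincar\'e inequality, the only equilibria are the constants $0,a,1$. They are hyperbolic, so Theorem~\ref{thm:rd} below applies. The spatially constant orbit $y(t)$ from $a$ to $1$ satisfies $y-a\asymp e^{a(1-a)t}$ as $t\to-\infty$, and $1-y\asymp e^{-(1-a)t}$ as $t\to\infty$.

Let $b_-\le b_+$ be the extreme real parts of the eigenvalues of $\Lambda$ present in $h=\E(y(0))$, and let $P_\pm$ be the corresponding spectral projections. Then
\[
|P_\pm\E(y(t))|=e^{-(b_+-b_-)|t|+o(|t|)}\qquad\text{as }t\to\mp\infty .
\]
A $C^\infty$ function of $y$ vanishes to an integer or infinite order. So if $\E$ is $C^\infty$, then $b_+-b_-$ is an integer multiple of both $a(1-a)$ and $1-a$. This forces $b_+=b_-$.

The component of $e^{-b_+t}e^{t\Lambda}h$ orthogonal to $\E(1)$ is now an exponential polynomial with purely imaginary exponents. It tends to zero, so it vanishes identically. Hence $\E(y(t))$ is constant, contradicting injectivity.
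\end{proof}

Superexponentially attracting limit cycles do occur on attractors of parabolic systems \cite{KZ}, so part 2 is a real restriction.

\section{Examples}
\subsection{Gradient Reaction--Diffusion Systems}
Let $\Omega$ be $\T^d$, or a smooth bounded domain in $\R^d$ with Dirichlet or Neumann conditions. Consider
\begin{equation}\label{eq:rd}
\partial_tu=\Delta u-\nabla F(u)+f(x),\qquad u(x,t)\in\R^c,
\end{equation}
where $F\in C^\infty(\R^c)$ and $u\cdot\nabla F(u)\ge|u|^2-C$. This includes the Allen--Cahn and real Ginzburg--Landau equations. Let $Y=W^{1,q}(\Omega;\R^c)$ with $\max\{d,2\}<q<\infty$. On the torus we also allow $Y=H^s$ with $s>d/2$ and $s\ge1$. We take $f\in Y$ and $X=Y$, imposing zero trace on $X$ in the Dirichlet case.

\begin{theorem}\label{thm:rd}
If all equilibria of \eqref{eq:rd} are hyperbolic, then (A1)--(A3) hold. In particular, for every $d$, $\Omega$, and $F$ as above, the conclusions of Theorem~\ref{thm:main} hold for an open dense set of $f\in Y$.
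\end{theorem}

\begin{proof}
The first two assumptions are classical \cite{BV,Henry}. The maximum principle for $|u|^2$ and parabolic smoothing give dissipation and compactness. Smooth dependence is proved in \cite[Section 3.4]{Henry}. The energy $\int_\Omega(\frac12|\nabla u|^2+F(u)-f\cdot u)$ serves as $J$. The equilibria form a compact set, which is finite when they are hyperbolic. Since the linearization is self-adjoint, they are all hyperbolic exactly when $f$ is a regular value of the proper Fredholm map $u\mapsto-\Delta u+\nabla F(u)$. The regular values are open and dense by the Sard--Smale theorem.

For (A3) we use the Dirichlet quotient, as in \cite{BT}. Only solutions converging to the same equilibrium $p$ need to be considered. In both cases of (A3),
\[
w_t=-Aw+V(t)w,\qquad A=-\Delta+D^2F(p),
\]
where $\|V(t)\|_{L^\infty}$ decays exponentially. Start at a small positive time at which $w\ne0$. With norms in $L^2$, the quotient $\lambda=\langle Aw,w\rangle/\|w\|^2$ satisfies
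\[
\lambda'=\frac{-2\|(A-\lambda)w\|^2+2\langle(A-\lambda)w,Vw\rangle}{\|w\|^2}\le\frac12\|V\|^2_{L^\infty}.
\]
So $\lambda$ is bounded above and $(\log\|w\|)'\ge-C$. Hence $w$ never vanishes and decays at most exponentially.
\end{proof}

\subsection{Reaction--Diffusion Systems with Limit Cycles}
On $\T^1$ and $\T^2$, assumption (A3) holds for every smooth dissipative system $u_t=\Delta u+f(x,u)$, whether or not it is variational. Indeed, $w_t=\Delta w+V(t)w$ with $\|V(t)\|_{L^\infty}\le C_0$, and the eigenvalues $\lambda_n$ of $-\Delta$ have arbitrarily large gaps. Choose $n$ with $\lambda_{n+1}-\lambda_n>2C_0$, and so large that $v=\|P_nw\|_{L^2}^2-\|(I-P_n)w\|_{L^2}^2$ is initially positive. Here $P_n$ projects onto the first $n$ eigenfunctions. The usual cone inequality $v'\ge-(\lambda_n+\lambda_{n+1})v$ gives (A3). Theorem~\ref{thm:main} therefore applies to these systems whenever (A2) holds.

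\subsection{Morse--Smale Flows}
\begin{corollary}\label{cor:ms}
For every finite $k$, a $C^\infty$ Morse--Smale flow on a closed manifold is $C^k$ conjugate, without a change of time, to the restriction of a linear flow on a real projective space to an invariant $C^k$ submanifold.
\end{corollary}

The proof is given at the end of Appendix A.

\section{Conclusion}
Under (A1)--(A3), an exact autonomous code exists without any assumption of an inertial manifold, and its evolution can be taken to be a linear contraction followed by normalization. For learning, this suggests pairing a stable linear recurrence with a scale-invariant decoder. Section~\ref{sec:obstruction} and Proposition~\ref{prop:sharp} show that the normalization, the finite smoothness, and the exclusion of horseshoes cannot be removed.

The theorem is an existence result. Its proof uses compactness and repeated tensor products, and gives no useful bound on $d_h$, on network size, or on the cost of training. The smallest possible $d_h$ is a natural next question. We have also not treated continua of equilibria or of periodic orbits, which arise in shift-equivariant equations.

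\begin{thebibliography}{99}
\bibitem{ACCL} E. R. Arag\~ao-Costa, T. Caraballo, A. N. Carvalho, and J. A. Langa. Stability of gradient semigroups under perturbations. \emph{Nonlinearity}, 24, 2011.
\bibitem{BV} A. V. Babin and M. I. Vishik. \emph{Attractors of Evolution Equations}. North-Holland, 1992.
\bibitem{BT} C. Bardos and L. Tartar. Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines. \emph{Arch. Rational Mech. Anal.}, 50, 1973.
\bibitem{Boger} J. B\"oger, O. B. Lassen, N. Zagli, S. Driscoll, and F. C. Pereira. Revisiting machine learning for Koopman operator methods. arXiv:2612.06148, 2026.
\bibitem{DR} N. V. Dang and G. Rivi\`ere. Spectral analysis of Morse--Smale gradient flows. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 52, 2019.
\bibitem{FS} C. Foias and J.-C. Saut. Linearization and normal form of the Navier--Stokes equations with potential forces. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 4, 1987.
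\bibitem{FST} C. Foias, G. R. Sell, and R. Temam. Inertial manifolds for nonlinear evolutionary equations. \emph{J. Differential Equations}, 73, 1988.
\bibitem{Henry} D. Henry. \emph{Geometric Theory of Semilinear Parabolic Equations}. Springer, 1981.
\bibitem{HPS} M. W. Hirsch, C. C. Pugh, and M. Shub. \emph{Invariant Manifolds}. Springer, 1977.
\bibitem{Hopf} E. Hopf. The partial differential equation $u_t+uu_x=\mu u_{xx}$. \emph{Comm. Pure Appl. Math.}, 3, 1950.
\bibitem{KZ} A. Kostianko and S. Zelik. Inertial manifolds for 1D reaction-diffusion-advection systems. Part II: periodic boundary conditions. arXiv:1702.08559, 2017.
\bibitem{KZsmooth} A. Kostianko and S. Zelik. Smooth extensions for inertial manifolds of semilinear parabolic equations. arXiv:2102.03473, 2021.
\bibitem{Kukavica} I. Kukavica. Inertial manifolds for second-order parabolic equations in one space dimension. arXiv:2611.39185, 2026.
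\bibitem{KA} M. D. Kvalheim and P. Arathoon. Linearizability of flows by embeddings. arXiv:2305.18288, 2023.
\bibitem{KR} M. D. Kvalheim and S. Revzen. Existence and uniqueness of global Koopman eigenfunctions for stable fixed points and periodic orbits. \emph{Physica D}, 425, 2021.
\bibitem{LM} Y. Lan and I. Mezi\'c. Linearization in the large of nonlinear systems and Koopman operator spectrum. \emph{Physica D}, 242, 2013.
\bibitem{LOS} Z. Liu, N. Ozay, and E. D. Sontag. Properties of immersions for systems with multiple limit sets with implications to learning Koopman embeddings. \emph{Automatica}, 2025. arXiv:2312.17045.
\bibitem{Lusch} B. Lusch, J. N. Kutz, and S. L. Brunton. Deep learning for universal linear embeddings of nonlinear dynamics. \emph{Nature Communications}, 9, 2018.
\bibitem{MPS} J. Mallet-Paret and G. R. Sell. Inertial manifolds for reaction diffusion equations in higher space dimensions. \emph{J. Amer. Math. Soc.}, 1, 1988.
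\bibitem{MPSS} J. Mallet-Paret, G. R. Sell, and Z. Shao. Obstructions to the existence of normally hyperbolic inertial manifolds. \emph{Indiana Univ. Math. J.}, 42, 1993.
\bibitem{Meyer} K. R. Meyer. Energy functions for Morse Smale systems. \emph{Amer. J. Math.}, 90, 1968.
\bibitem{OR} S. E. Otto and C. W. Rowley. Linearly recurrent autoencoder networks for learning dynamics. \emph{SIAM J. Appl. Dyn. Syst.}, 18, 2019.
\bibitem{PK} J. Page and R. R. Kerswell. Koopman mode expansions between simple invariant solutions. \emph{J. Fluid Mech.}, 879, 2019.
\bibitem{Robinson} J. C. Robinson. The asymptotic completeness of inertial manifolds. \emph{Nonlinearity}, 9, 1996.
\bibitem{Sternberg} S. Sternberg. On the structure of local homeomorphisms of Euclidean $n$-space, II. \emph{Amer. J. Math.}, 80, 1958.
\bibitem{Sumihiro} H. Sumihiro. Equivariant completion. \emph{J. Math. Kyoto Univ.}, 14, 1974.
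\bibitem{XR} X. Xie and C. W. Rowley. Inertial manifold neural operator for dissipative time-dependent partial differential equations. arXiv:2608.23546, 2026.
\bibitem{Zelik} S. Zelik. Inertial manifolds and finite-dimensional reduction for dissipative PDEs. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 144, 2014.
\end{thebibliography}

\newpage
\section*{Appendix}
\subsection*{A. Proof of the Linearization Theorem}
We assume (A1)--(A3). Section A.1 sets up the notation, Section A.2 proves five lemmas, and Section A.3 carries out the two inductions.

\subsubsection*{A.1 Basic settings and properties}
By (A3), $S(t)$ is injective, so it restricts to a flow on $\A$. By (A2), every forward orbit, and every backward orbit in $\A$, converges to one critical element. Number the critical elements so that $J(\gamma_1)\le\dots\le J(\gamma_m)$, and put
\[
U_j=\bigcup_{i\le j}W^s(\gamma_i),\qquad \A_j=\bigcup_{i\le j}W^u(\gamma_i).
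\]
Thus $U_0=\emptyset$, $U_m=X$, and $\A_m=\A$. We use four standard properties.
\begin{enumerate}
\item[(P1)] The set $U_j$ is open, and $W^u(\gamma_j)\setminus\gamma_j\subset U_{j-1}$. The set $\A_j\subset U_j$ is compact and attracts a neighborhood of each point of $U_j$.
\item[(P2)] If $(v_i)$ is bounded and $t_i\to\infty$, then along a subsequence $S(t_i+s)v_i\to S(s)a$ for some $a\in\A$, uniformly for $s$ in bounded subsets of $\R$.
\item[(P3)] Call a bounded open neighborhood $O^*$ of a critical element $\gamma$ \emph{isolating} if its closure meets no other critical element. Forward, backward, and complete orbits in $\overline{O^*}$ then lie in $W^s(\gamma)$, $W^u(\gamma)$, and $\gamma$, respectively. There is a smaller neighborhood $O$ of $\gamma$ such that every orbit segment with both ends in $O$ stays in $O^*$.
\item[(P4)] For each $r$ there are $\kappa>0$ and a neighborhood of $\A$ on which the derivatives of $S(n)$, $n\in\mathbb N$, up to order $r$ are $O(e^{\kappa n})$.
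\end{enumerate}
Property (P1) is the Morse decomposition of a gradient-like semigroup \cite{ACCL}. Property (P2) follows from attraction and injectivity, and (P4) from the stability of $\A$ and the chain rule. If the last claim of (P3) failed, the first exit points of offending segments would accumulate at some $a\in W^u(\gamma)\setminus\gamma$ with $J(a)\ge J(\gamma)$, which is impossible.

\paragraph{Models.}
\begin{definition}
A \emph{$C^k$ model} on $U=U_j$ is a $C^k$ map $\E$ from $U$ to a Euclidean unit sphere, together with a matrix $\Lambda$, such that \eqref{eq:closure} holds on $U$, $\sup_{t\ge0}\|e^{t\Lambda}\|<\infty$, and $\inf_{t\ge0}|e^{t\Lambda}\E(u)|>0$ for every $u\in U\cap\mathcal B$.

The model \emph{separates} $u$ and $v$ if $\E(u)\ne\pm\E(v)$. It \emph{detects} a tangent vector $\xi$ at $u$ if $D\E(u)\xi\ne0$. We say that $U$ \emph{has enough models} if, for every $k$, each pair of distinct points is separated, and each nonzero tangent vector is detected, by some $C^k$ model.
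\end{definition}

A \emph{decoder} is a $C^k$ map from the latent projective space to $X$. The product $\E\otimes\E'$ of two models is a model with matrix $\Lambda\otimes I+I\otimes\Lambda'$. The Segre map $([h],[h'])\mapsto[h\otimes h']$ is a smooth embedding of a product of projective spaces. So the product model separates and detects whatever either factor does. Moreover, every $\D\circ\E$ can be written as $\D'\circ(\E\otimes\E')$ with a decoder $\D'$. If $U$ has enough models, compactness then gives one model that separates a given compact set of pairs of distinct points, or detects a given compact set of nonzero tangent vectors.

\paragraph{Local coordinates.}
Fix a critical element $\gamma$ and a point $p\in\gamma$. In local arguments we translate $p$ to $0$. Let $T_\gamma$ be the minimal period, with $T_\gamma=1$ for an equilibrium, and let $L=DS(T_\gamma)(p)$. If $\delta\in(0,1)$ is not the modulus of an eigenvalue of $L$, let $Q_\delta$ be the spectral projection of $L$ for $\{|z|<\delta\}$. Then $I-Q_\delta$ has finite rank.

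For an equilibrium put $X_0=X$ and $\rho\equiv1$. For a periodic orbit let $X_0$ be the $L$-invariant complement of the tangent line, and let $\rho$ be the smooth return time to $X_0$ near $p$. In both cases $G(u)=S(\rho(u))u$ is a smooth local map of $X_0$, with
\[
\rho(0)=T_\gamma,\qquad D\rho(0)=0,\qquad DG(0)=L|_{X_0}.
\]
Straighten the smooth local stable and unstable manifolds of $G$. This gives coordinates $(x,y)$, with $x$ finite-dimensional, in which
\begin{equation}\label{eq:box}
\begin{gathered}
G(x,y)=\bigl(g(x)+O(|y|),\ A(x)y+O(|y|^2)\bigr),\\
|x(Gu)|\ge\vartheta^{-1}|x(u)|,\qquad |y(Gu)|\le\vartheta|y(u)|
\end{gathered}
\end{equation}
near $0$, for adapted norms and some $\vartheta<1$.

A \emph{local observable} at $\gamma$ is a map $\varphi$ from a neighborhood of $\gamma$ to a finite-dimensional space, together with a matrix $M$, such that $\varphi(S(t)u)=e^{tM}\varphi(u)$ along all orbit segments sufficiently close to $\gamma$.

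\paragraph{Two facts from calculus.}
\begin{enumerate}
\item[(C1)] Let $\kappa,\nu,\eta>0$ and $K\ge k(\kappa+\nu)+\nu$. Suppose $f_n$ is $C^{k+1}$ on a ball of radius $\eta e^{-\kappa n}$, where $f_n=O(e^{-Kn})$ and $D^{k+1}f_n=O(e^{\kappa n})$. Then the derivatives of $f_n$ up to order $k$ at the center are $O(e^{-\nu n})$.
\item[(C2)] Let $Z$ be relatively closed in an open set $N$, and let $f$ be $C^k$ on $N\setminus Z$. Suppose that $f$ and its derivatives up to order $k$ tend to zero at every point of $Z$. Then the extension of $f$ by zero is $C^k$, and its derivatives vanish on $Z$.
\end{enumerate}
For (C1), Taylor's formula on a ball of radius $\epsilon$ bounds $D^if$ at the center by $C_k(\epsilon^{-i}\sup|f|+\epsilon^{k+1-i}\sup|D^{k+1}f|)$. Take $\epsilon=\eta e^{-(\kappa+\nu)n}$. For (C2), apply the mean value theorem on each segment from its last point in $Z$.

A map is \emph{$r$-flat} if it is $C^r$ near $0$ and its derivatives of orders $0,\dots,r$ vanish at $0$.

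\subsubsection*{A.2 Preliminary lemmas}
The first lemma replaces the backward summation in Sternberg's argument, which is unavailable for a noninvertible map.

\begin{lemma}[Equation along the unstable manifold]\label{lem:coh}
For each $r$ there is $r'$, depending only on $r$ and $g$, with the following property. Let $Y$ be a Banach space, and let $\mathbf A(x)\in\mathcal L(Y)$ be smooth near $0$, with $\mathbf A(0)$ compact. For every $r'$-flat $Y$-valued map $R$, the equation
\[
\psi(x)=\mathbf A(x)\psi(g(x))+R(x)
\]
has an $r$-flat solution near $0$.
\end{lemma}

\begin{proof}
Extend $g$ to a global diffeomorphism, linear outside a compact set, with $\|Dg^{-1}\|\le\vartheta_1<1$. For $n\ge0$, the derivatives of $g^{-n}$ of orders $1,\dots,r+1$ are bounded uniformly in $n$. Composition with $g^n$ multiplies $C^r$ norms by at most $Ce^{\kappa n}$, where $\kappa$ depends only on $r$ and $g$. Choose $r'$ with $\vartheta_1^{r'-r-1}\le e^{-\kappa-2}$.

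By compactness, some $\varrho\in(e^{-\kappa-2},e^{-\kappa-1})$ is not the modulus of a spectral value of $\mathbf A(0)$. Let $\mathcal Y$ be the space of sequences $(y_n)_{n\in\mathbb Z}$ in $Y$ with norm $\sup_n\varrho^{-n}|y_n|$. Since $\varrho^{-1}\mathbf A(0)$ is hyperbolic, the operator $(y_n)\mapsto(y_n-\mathbf A(0)y_{n-1})$ is invertible on $\mathcal Y$. Cut off $R$ and $\mathbf A-\mathbf A(0)$ to a small ball. By a Neumann series, the system
\[
y_n-\mathbf A(g^{-n}x)y_{n-1}=R(g^{-n}x),\qquad n\in\mathbb Z,
\]
has a unique solution in $\mathcal Y$ for each $x\ne0$.

Locally uniformly in $x\neq0$, the coefficient is constant and the right side is zero for all sufficiently negative $n$. By the choice of $r'$, the $x$-derivatives up to order $r+1$ of the right side are locally bounded in $\mathcal Y$. Those of the coefficients are locally bounded uniformly in $n$. Hence the solution is a $C^r$ function of $x\ne0$ with values in $\mathcal Y$.

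Uniqueness gives $y_n(x)=y_0(g^{-n}x)$, so $\psi=y_0$ solves the equation for $x\neq0$. Take a compact annulus $Z$ whose backward images cover a punctured neighborhood of $0$. On $g^{-n}Z$ we have $\psi=y_n\circ g^n$. Its derivatives up to order $r$ are $O(\varrho^ne^{\kappa n})$, which tends to zero. Now apply (C2).
\end{proof}

We next construct local observables. No nonresonance condition is needed, because $M$ may have Jordan blocks.

\begin{lemma}[Local observables]\label{lem:obs}
For every $r\ge1$ and every admissible $\delta$, there is a $C^r$ local observable $\varphi$ that is injective on $\gamma$ and satisfies $\ker D\varphi(p)=Q_\delta X$.
\end{lemma}

\begin{proof}
We allow complex values and pass to real and imaginary parts at the end. We first make the defect
\[
R=e^{-\rho M}\varphi\circ G-\varphi
\]
vanish near $0$ in $X_0$. Let $P=(I-Q_\delta)|_{X_0}$. For an equilibrium, take $\varphi^0(u)=Pu$, and let $M^0$ generate $DS(t)(p)|_{PX}$. For a periodic orbit, take $\varphi^0(u)=(1,Pu)$ and $M^0=(2\pi i/T_\gamma)\oplus M'$, where $e^{T_\gamma M'}=L|_{PX_0}$. In both cases the defect is $O(|u|^2)$.

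\medskip\noindent\textbf{Step 1: Taylor expansion at $p$.}
Let $\mathcal P$ be the Banach space of continuous complex polynomials on $X_0$ of degree at most $n_*$, where $n_*$ will be fixed below. Let $\mathcal T(\lambda)q\in\mathcal P$ be the Taylor polynomial of $q-e^{-\lambda\rho}q\circ G$. This is an entire family of operators, triangular with respect to degree. Its diagonal blocks are $q\mapsto q-e^{-\lambda T_\gamma}q\circ L$. On each homogeneous part, $q\mapsto q\circ L$ is compact by the Arzel\`a--Ascoli theorem. Hence $\mathcal T(\lambda)^{-1}$ is meromorphic and triangular.

Let $f(\lambda)$ be the Taylor polynomial of $(\lambda-M^0)^{-1}(I-e^{-\rho(\lambda-M^0)})\varphi^0$, which is entire in $\lambda$. Acting componentwise, put $q(\lambda)=\mathcal T(\lambda)^{-1}f(\lambda)$. Since the defect of $\varphi^0$ is quadratic, $f(\lambda)$ agrees to first order with $\mathcal T(\lambda)(\lambda-M^0)^{-1}\varphi^0$. Therefore
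\begin{equation}\label{eq:res}
q(\lambda)=(\lambda-M^0)^{-1}\varphi^0+O(|u|^2).
\end{equation}
At an eigenvalue $\lambda_0$ of $M^0$, let $\sum_{j\ge1}q_j(\lambda-\lambda_0)^{-j}$ be the finite principal part of $q$. Because $\mathcal Tq$ is entire,
\[
q_j=e^{-\lambda_0\rho}\sum_{i\ge0}\frac{(-\rho)^i}{i!}\,q_{j+i}\circ G+O(|u|^{n_*+1}).
\]
Collect the $q_j$, over all $\lambda_0$, into a vector $\varphi$. Let $M$ act on each group by $(q_j)\mapsto(\lambda_0q_j+q_{j+1})$. The defect of $(\varphi,M)$ is then $n_*$-flat. By \eqref{eq:res},
\begin{equation}\label{eq:jet}
\varphi=V\varphi^0+O(|u|^2),\qquad MV=VM^0,
\end{equation}
with $V$ linear. The map $V$ is injective because the residues of $(\lambda-M^0)^{-1}$ sum to $I$. The size of $M$ depends on $n_*$, but its set of eigenvalues does not.

\medskip\noindent\textbf{Step 2: Taylor expansion along the unstable manifold.}
This step is omitted if $\gamma$ is stable. Suppose that the Taylor terms of $R$ in $y$ of degree less than $l$ vanish, and let $R_l(x)[y]$ be the term of degree $l$. Add to $\varphi$ a term $\psi_l(x)[y]$, homogeneous of degree $l$ in $y$. By \eqref{eq:box}, this leaves the lower terms unchanged, and it removes $R_l$ provided that
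\[
\psi_l(x)=e^{-\rho(x,0)M}\,\psi_l(g(x))\circ A(x)+R_l(x).
\]
This is the equation of Lemma~\ref{lem:coh}, with $Y$ the space of vector-valued homogeneous polynomials of degree $l$.

The flatness required at each stage depends only on $g$, $l$, and the flatness wanted afterwards. Thus, given $\ell\ge2$, we can fix $n_*$ so large that the stages $l=0,\dots,\ell+r-1$ can all be performed with $(\ell+r)$-flat corrections. Then \eqref{eq:jet} still holds, and the derivatives of $R$ up to order $r$ are $O(|y|^\ell)$. For stable $\gamma$, Step 1 already gives this bound.

\medskip\noindent\textbf{Step 3: Removing the defect.}
Take a small box $N=\{|x|,|y|<\epsilon\}$ and a cutoff $\chi(x)$, compactly supported in $|x|<\epsilon$ and equal to $1$ near $0$. With $\rho_n=\sum_{i<n}\rho\circ G^i$, put
\[
\varphi_*(u)=\varphi(u)+\sum_ne^{-\rho_n(u)M}(\chi R)(G^nu).
\]
The sum runs over those $n\ge0$ for which $u,\dots,G^nu\in N$. By \eqref{eq:box}, $|x(G^nu)|\ge\epsilon$ at each boundary point in $N$ of the domain of the $n$th term. So that term, extended by zero, is $C^r$ on $N$.

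Its $C^r$ norm is $O(e^{\kappa n}\vartheta^{\ell n})$. Here $\kappa$ depends only on $r$, $G$, $\rho$, and the eigenvalues of $M$, so we may choose $\ell$ in advance to make the series converge in $C^r$. The defect of $\varphi_*$ telescopes to $R-\chi R$, which vanishes near $0$. The first-order expansion \eqref{eq:jet} is unchanged.

\medskip\noindent\textbf{Step 4: Continuous time.}
For an equilibrium, the function $s\mapsto e^{-sM}\varphi_*(S(s)u)$ is $1$-periodic while the orbit stays near $p$. Hence $\int_1^2e^{-sM}\varphi_*(S(s)u)\,ds$ is a $C^r$ local observable. By \eqref{eq:jet}, its derivative at $p$ is $VP$.

For a periodic orbit, take $e^{-s(u)M}\varphi_*(S(s(u))u)$, where $s(u)>0$ is a locally smooth time at which the orbit crosses $X_0$ near $p$. Consecutive crossings give the same value, so this is a local observable extending $\varphi_*$. Its value at $S(t)p$ is $e^{2\pi it/T_\gamma}V(1,0)$, and its derivative at $p$ on $X_0$ is $V(0,P\,\cdot\,)$. Both assertions follow.
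\end{proof}

On $W^s(\gamma)$, a local observable extends by $\varphi^\infty(u)=e^{-tM}\varphi(S(t)u)$ for any large $t$.

\begin{lemma}[Separation on a stable manifold]\label{lem:sep}
Let $u\ne v$ lie in $W^s(\gamma)$, and let $0\ne\xi\in X$. If $\delta$ is small enough, every observable from Lemma~\ref{lem:obs} satisfies $\varphi^\infty(u)\ne\varphi^\infty(v)$, and $D(\varphi\circ S(t))(u)\xi\ne0$ for arbitrarily large $t$.
\end{lemma}

\begin{proof}
A hyperbolic periodic orbit has asymptotic phase. After a time shift we may therefore assume that $S(nT_\gamma)u\to p$. If $\varphi^\infty(u)=\varphi^\infty(v)$, then also $S(nT_\gamma)v\to p$, because $\varphi$ is injective on $\gamma$.

Suppose that either assertion fails, and let $w_n=w(nT_\gamma)$ be the corresponding perturbation from (A3). Then
\[
w_{n+1}=Lw_n+o(\|w_n\|),\qquad D\varphi(p)w_n=o(\|w_n\|).
\]
The second relation gives $(I-Q_\delta)w_n=o(\|w_n\|)$. In an adapted norm, the first then gives $\|w_{n+1}\|\le\delta\|w_n\|$ for large $n$. Hence $\|w(t)\|=O(\delta^{t/T_\gamma})$, which contradicts (A3) for small $\delta$.
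\end{proof}

The next lemma shows that a long passage near $\gamma$ leaves only finitely many degrees of freedom, up to any prescribed exponential error. For each $\gamma$ we fix one neighborhood $O$, associated by (P3) with an isolating neighborhood.

\begin{lemma}[Local residual]\label{lem:residual}
For every $r\ge1$ and $K>0$ there is a Banach-space-valued $C^r$ map $z$ on a neighborhood $N$ of $p$, with Fredholm derivative at every point, such that
\[
\|z(u)\|\le Ce^{-Kt}\qquad\text{for all }t\ge0\text{ and }u\in N\cap S(t)O .
\]
\end{lemma}

\begin{proof}
Put $H=S(T_\gamma)$ and $\varrho=e^{-KT_\gamma}$. Choose an admissible $\delta<(\varrho/2)^r$, put $Q=Q_\delta$, and take a $C^{r+1}$ observable from Lemma~\ref{lem:obs}. Split $\varphi-\varphi(p)=\varphi'+\varphi''$ according to the eigenvalues of $e^{T_\gamma M}$ of modulus at least $\varrho$ and less than $\varrho$. Let $M_1$ be the restriction of $e^{T_\gamma M}$ to the first subspace. Then $\varphi'\circ H=M_1\varphi'$, and $\|M_1^{-1}\|\le2/\varrho$ in an adapted norm. Also $\varphi''(H^nu)=O(\varrho^n)$ while the $H$-orbit stays near $p$.

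Choose a linear map $\iota$ with $\iota D\varphi(p)=I-Q$. The map $u\mapsto\iota(\varphi'(u)+\varphi''(u))+Qu$ has derivative $I$ at $0$. Let $\Theta$ be its local inverse, and define
\[
\mathcal G(h,q)=QH(\Theta(\iota h+q)),\qquad q\in QX .
\]
In an adapted norm, $\mathcal G$ is a $\delta$-contraction in $q$ near $(0,0)$. After a cutoff in the finite-dimensional variable $h$, it maps a small closed ball of $QX$ into itself for all $h$, and has bounded derivatives up to order $r+1$.

The $C^r$ section theorem \cite[Theorem 3.5]{HPS} states that such a fiber contraction over $M_1$ has a $C^r$ invariant section if $\delta\|M_1^{-1}\|^i<1$ for $0\le i\le r$. This holds by the choice of $\delta$. We obtain a $C^r$ map $\sigma$ with $\sigma(0)=0$ and $\sigma(M_1h)=\mathcal G(h,\sigma(h))$ near $0$. Put
\[
z(u)=Qu-\sigma(\varphi'(u))\in QX .
\]
Its derivative differs from $Q$ by an operator of finite rank, so it is Fredholm. Since $QHu=\mathcal G(\varphi'(u),Qu)+O(|\varphi''(u)|)$, we have $\|z(Hu)\|\le\delta\|z(u)\|+C|\varphi''(u)|$. Thus $z(H^nu)=O(\varrho^n)$ while the $H$-orbit stays in a small neighborhood $N_1$ of $p$.

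It remains to find $N$ and $t_0$ such that $v\in O$ and $S(t)v\in N$ imply $S(t-iT_\gamma)v\in N_1$ for all integers $i\ge0$ with $t-iT_\gamma\ge t_0$. By (P3), the segment stays in an isolating neighborhood. By (P2), it visits any prescribed neighborhood of $\gamma$ within a bounded time. By (P3) again, it then stays within a prescribed distance $\epsilon$ of $\gamma$ until time $t$, provided that $N$ is small. This settles the case of an equilibrium.

For a periodic orbit, \eqref{eq:box} shows that the successive crossings $u_0,\dots,u_n$ of $X_0$ satisfy $|u_i|\le C\epsilon(\vartheta^i+\vartheta^{n-i})$. Therefore $\sum_i|\rho(u_i)-T_\gamma|=O(\epsilon)$. Since $S(t)v$ is near $p$, all the times $t-iT_\gamma\ge t_0$ are uniformly close to crossing times. The claim follows for small $\epsilon$ and $N$.
\end{proof}

Let $B$ be bounded. We say that $B$ is \emph{$(k,K)$-decodable near} a set $\Gamma\subset U$ if there are a $C^k$ model on $U$, a decoder, and an open set $W\supset\Gamma$ such that
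\begin{equation}\label{eq:dec}
\|u-\D(\E(u))\|\le Ce^{-Kt}\qquad\text{for all }t\ge0\text{ and }u\in W\cap S(t)B .
\end{equation}
Let $B_\infty$ be the set of points that lie in $S(t)B$ for arbitrarily large $t$.

\begin{lemma}[Constructing decoders]\label{lem:dec}
Suppose that $U$ has enough models. Fix $k$, $K$, and $B$.
\begin{enumerate}
\item[(a)] Let $z$ be $C^k$ near $a\in U\cap B_\infty$, with $Dz(a)$ Fredholm. If $\|z(u)\|\le Ce^{-Kt}$ for $u\in S(t)B$ near $a$, then $B$ is decodable near $a$.
\item[(b)] If $B$ is decodable near $a\in U\cap\A$, then it is decodable near $S(s)a$ for every $s>0$.
\item[(c)] If $B$ is decodable near each point of a compact set $\Gamma\subset U\cap B_\infty$, then it is decodable near $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $z(a)=0$. Choose a model that detects the unit sphere of the finite-dimensional space $\ker Dz(a)$. In a projective chart, the derivative of $(\E,z)$ at $a$ is injective and Fredholm, so it has a bounded left inverse. The inverse function theorem gives a $C^k$ map $\Xi$ with $u=\Xi(\E(u),z(u))$ near $a$. Take $\D=\Xi(\cdot,0)$, cut off in the chart.

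(b) Use the decoder $S(s)\circ\D\circ\Phi_{-s}$. For bounded $t$ the estimate is trivial. If $t$ is large and $u\in S(t)B$ is close to $S(s)a$, then (P2) gives $u=S(s)u'$ with $u'\in S(t-s)B$ close to $a$. The estimate follows because $S(s)$ is Lipschitz near $a$.

(c) Cover $\Gamma$ by finitely many sets $W_i$ as in \eqref{eq:dec}. After taking a product, their decoders $\D_i$ share one model $\E$. Since $\D_i\circ\E$ is the identity on $\Gamma\cap W_i$, the model separates distinct points of $\Gamma$ that lie in a common $W_i$. The other pairs form a compact set. After a further product, $\E$ is therefore injective on $\Gamma$ as a map to projective space.

The complements of the sets $\E(\Gamma\setminus W_i)$ are open and cover $\E(\Gamma)$. Take smooth functions $\chi_i$, compactly supported in these complements, with sum $1$ near $\E(\Gamma)$. For $u$ close to $\Gamma$, the condition $\chi_i(\E(u))\ne0$ forces $u\in W_i$. Hence $\D=\sum_i\chi_i\D_i$ satisfies \eqref{eq:dec} near $\Gamma$.
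\end{proof}

\subsubsection*{A.3 Main proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Steps 0--4 show, by increasing induction on $j$, that $U_j$ has enough models. Step 5 constructs the decoder by decreasing induction.

\paragraph{Step 0: The extension claim.}
Suppose that $U=U_{j-1}$ has enough models, and put $\gamma=\gamma_j$. Let $\E_0$ be a $C^{k+1}$ model on $U$, and let $(\varphi,M)$ be a $C^{k+1}$ local observable at $\gamma$. We claim that there is a $C^k$ model $\widetilde\E$ on $U_j$, consisting of three blocks, with the following properties.
\begin{enumerate}
\item[(i)] On $U$, the first block is a positive multiple of a model having $\E_0$ as a tensor factor.
\item[(ii)] On $W^s(\gamma)$, the model is the normalization of $(0,1,\varphi^\infty)$.
\item[(iii)] At points of $W^s(\gamma)$ near $\gamma$, its derivative equals that of the normalization of $(0,1,\varphi)$.
\end{enumerate}

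\paragraph{Step 1: Stable critical elements.}
If $\gamma$ is stable, then $U_j$ is the disjoint union of the open sets $U$ and $W^s(\gamma)$. Use $(\E_0,0,0)$ on the first and the normalization of $(0,1,\varphi^\infty)$ on the second. The matrix is $\Lambda_0\oplus0\oplus M$, with $M$ restricted to the span of $\varphi^\infty(W^s(\gamma))$. On this span $e^{tM}$ is bounded, because $\varphi^\infty$ is bounded along each forward orbit. The middle block gives the required lower bound on the new basin. By (P1) this step covers $j=1$, where the first block is absent.

\paragraph{Step 2: A clock for unstable critical elements.}
Now let $\gamma$ be unstable. Choose a small isolating neighborhood $O^*$ on which $\varphi$ is a local observable with bounded derivatives. Let $\Gamma$ be the set of points of $\A\cap\partial O^*$ whose backward orbit stays in $\overline{O^*}$. It is a compact subset of $W^u(\gamma)\setminus\gamma\subset U$, and it meets every orbit in $W^u(\gamma)\setminus\gamma$.

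The compact sets $\Gamma$ and $\A_{j-1}$ are disjoint. Choose a $C^{k+1}$ model $\E_1$ on $U$ that separates them, with latent flow $\Phi^1$. Choose a smooth $\chi\ge0$ that is positive on $\E_1(\Gamma)$ and zero near $\E_1(\A_{j-1})$. Define
\[
\zeta(u)=\int_{-\infty}^{\infty}e^{bs}\chi(\Phi^1_s\E_1(u))\,ds,\qquad u\in U .
\]
By (P1), the integrand vanishes for large $s$, locally uniformly in $u$. The derivatives of $\Phi^1_s$ grow at most exponentially as $s\to-\infty$, so $\zeta$ is $C^{k+1}$ for large $b$. Moreover, $\zeta\circ S(t)=e^{-bt}\zeta$. On $\{\zeta>0\}$, the function $\tau=b^{-1}\log\zeta$ thus satisfies
\[
\tau(S(t)u)=\tau(u)-t .
\]
Rescale $\chi$ so that $\tau<0$ on $\Gamma$. For $s\in[0,1]$, put $\Gamma_s=\{S(\tau(a)-s)a:a\in\Gamma\}$. These sets and their union $\Gamma_{[0,1]}$ are compact subsets of $O^*\cap\{\zeta>0\}$.

Consider $u$ close to $\gamma$. If its orbit stays in $O^*$, then $u\in W^s(\gamma)$. Otherwise its first exit time $t_*(u)$ is large, and by (P2) the exit point is close to $\Gamma$. In that case $u\in U$, $\zeta(u)>0$, and
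\begin{equation}\label{eq:exit}
t_*(u)-C\le\tau(u)\le t_*(u),\qquad \sup_{0\le s\le1}\operatorname{dist}\bigl(S(\tau(u)-s)u,\Gamma_s\bigr)\to0\quad\text{as }u\to\gamma .
\end{equation}
So a small neighborhood $N$ of $\gamma$ is the disjoint union of $N\cap U$ and $N\cap W^s(\gamma)$. Furthermore, $\tau(u)\to\infty$ whenever $u\in N\cap U$ approaches a point of $N\cap W^s(\gamma)$.

\paragraph{Step 3: Extension across the stable manifold.}
Take $\kappa$ from (P4) with $r=k+1$, and increase it by $\|M\|$. Fix
\[
K=k(\kappa+1)+1+\|M\| .
\]
Take $z$ from Lemma~\ref{lem:residual} with $r=k+1$. The backward orbit of each point of $\Gamma_0$ lies in $U\cap O_\infty$ and meets the domain of $z$. By the three parts of Lemma~\ref{lem:dec}, $O$ is $(k+1,K)$-decodable near $\Gamma_0$. Let $(\E,\Lambda)$ and $\D$ be the resulting model and decoder. We may include $\E_0$ as a factor of $\E$.

Let $F$ be a $C^{k+1}$ function on the latent sphere that equals $\varphi\circ\D$ near $\E(\Gamma_0)$. For a large $\beta$, define on $\{\zeta>0\}$
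\[
\psi=e^{-\tau M}F(\Phi_\tau\E),\qquad \omega=e^{\beta\tau}|e^{\tau\Lambda}\E|,\qquad \Psi=(\E,\ \omega,\ \omega\psi).
\]
Put $\Psi=(\E,0,0)$ where $\zeta=0$. Substitution gives $\psi\circ S(t)=e^{tM}\psi$ and $\omega\circ S(t)=e^{-\beta t}\omega/|e^{t\Lambda}\E|$. Therefore, on $U$,
\begin{equation}\label{eq:Psi}
\Psi\circ S(t)=\frac{e^{t\widetilde\Lambda}\Psi}{|e^{t\Lambda}\E|},\qquad \widetilde\Lambda=\Lambda\oplus(-\beta)\oplus(M-\beta).
\end{equation}
Define $\widetilde\E=\Psi/|\Psi|$ on $U$, and define it by (ii) on $W^s(\gamma)$. Then \eqref{eq:closure} holds on $U_j$ with the matrix $\widetilde\Lambda$. For large $\beta$, the semigroup $e^{t\widetilde\Lambda}$ is bounded. The lower bound on $U_j\cap\mathcal B\subset U$ comes from the first block. It remains to prove smoothness and (iii).

As we approach a point of $U$ where $\zeta=0$, we have $\tau\to-\infty$. The derivatives of $\tau$ of orders $1,\dots,k$ are $O(\zeta^{-k})=O(e^{kb|\tau|})$. Hence the derivatives of $\omega$ and $\omega\psi$ up to order $k$ are $O(e^{(\kappa'-\beta)|\tau|})$, with $\kappa'$ independent of $\beta$. For $\beta>\kappa'$, fact (C2) shows that $\Psi$ is $C^k$ on $U$.

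Next let $u\in N\cap U$, with $N$ sufficiently small, and use the representative
\[
\Psi/\omega=(\E/\omega,\ 1,\ \psi).
\]
By \eqref{eq:exit}, the point $v=S(\tau(u))u$ lies in $S(\tau(u))O$, is close to $\Gamma_0$, and is reached without leaving $O^*$. Thus
\begin{equation}\label{eq:small}
\psi(u)-\varphi(u)=e^{-\tau(u)M}\bigl(\varphi(\D(\E(v)))-\varphi(v)\bigr)=O\bigl(e^{-(K-\|M\|)\tau(u)}\bigr).
\end{equation}
Let $n=\lfloor\tau(u)\rfloor$. For a fixed small $\eta$, the map $S(n)$ sends the ball of radius $\eta e^{-\kappa n}$ about $u$ into a small neighborhood of $\Gamma_{[0,1]}$. There $\tau$, $\psi$, and $\E/\omega$ are bounded together with their derivatives up to order $k+1$. On the ball we therefore have $\tau=n+O(1)$ and
\[
\psi=e^{-nM}\,\psi\circ S(n),\qquad \E/\omega=e^{-n(\Lambda+\beta)}\,(\E/\omega)\circ S(n).
\]
By the first identity, $D^{k+1}(\psi-\varphi)=O(e^{\kappa n})$ on the ball. The constant here depends on $\E$ and $\D$, but the exponent $\kappa$ does not. By \eqref{eq:small} and (C1), the derivatives of $\psi-\varphi$ at $u$ up to order $k$ are $O(e^{-n})$. By the second identity, the same holds for $\E/\omega$ once $\beta\ge\|\Lambda\|+\kappa+1$.

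Since $n\to\infty$ at the stable manifold, (C2) applies to $\E/\omega$ and $\psi-\varphi$. Hence $\widetilde\E$ is $C^k$ near $\gamma$ and satisfies (iii). Every point of $W^s(\gamma)$ eventually enters this neighborhood. The identity $\widetilde\E=\widetilde\Phi_{-t}\circ\widetilde\E\circ S(t)$ then shows that $\widetilde\E$ is $C^k$ on all of $U_j$. This proves the claim.

\paragraph{Step 4: Separation.}
By (i) and the freedom in $\E_0$, the new models separate pairs and detect tangent vectors in $U$. The first block separates $U$ from $W^s(\gamma)$. By (ii), (iii), and Lemma~\ref{lem:sep}, a suitable $\varphi$ handles any pair of points of $W^s(\gamma)$, or any nonzero vector of $X$ based at such a point. Thus $U_j$ has enough models. By induction, so does $X$.

\paragraph{Step 5: Decoding near the attractor.}
Fix $k$, $\mu$, and a bounded neighborhood $B$ of $\A$, so that $\A\subset B_\infty$. We show that $B$ is $(k,\mu)$-decodable near each point of $W^u(\gamma_j)$, assuming this for all larger indices. Put $\gamma=\gamma_j$. Every backward orbit in $W^u(\gamma)$ comes arbitrarily close to $p$. By Lemma~\ref{lem:dec}(b), it suffices to decode near $p$.

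The residual of Lemma~\ref{lem:residual} is small in terms of the time spent near $\gamma$, whereas we need it to be small in terms of the total elapsed time. We correct it by reconstructing the point at which the orbit arrived.

\medskip\noindent\emph{The arrival set.}
Take an open neighborhood $O_1$ of $\gamma$ with $\overline{O_1}\subset O$, and put
\[
\Sigma=\bigl\{S(s)a:\ 0\le s\le1,\ a\in\A\cap\partial O_1,\ S(t)a\in\overline{O_1}\text{ for all }t\ge0\bigr\}.
\]
This is a compact subset of $\A\cap W^s(\gamma)\setminus\gamma$, so it lies in $\bigcup_{i>j}W^u(\gamma_i)$. By Lemma~\ref{lem:dec}(c), there are $\E$, $\D$, and an open $W\supset\Sigma$ satisfying \eqref{eq:dec} with rate $\mu$. Shrink $W$ so that its $2\eta$-neighborhood, for some $\eta>0$, lies in $O$ and in the neighborhood of (P4) for $r=k+1$.

After taking a product, $\E$ separates $\Sigma$ from $\A\setminus W$. Choose a smooth cutoff $\chi$ with values in $[0,1]$ that equals $1$ near $\E(\Sigma)$ and is supported in $\D^{-1}(W)\setminus\E(\A\setminus W)$. If $\Sigma$ is empty, take a constant model and $\chi=0$.

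\medskip\noindent\emph{The correction.}
Let $\nu\ge\mu$ be large, as specified below, and let $K\geq\nu$ be as in (C1). Take a $C^{k+1}$ map $z$ from Lemma~\ref{lem:residual}. Some $C^{k+1}$ model separates $p$ from the part of $\A$ outside a small neighborhood of $p$. Multiply $z$ by a cutoff in the latent variable of that model and extend by zero. This gives a map $\hat z$, equal to $z$ near $p$, with bounded derivatives up to order $k+1$ on a neighborhood of $\A$.

For integers $n\ge n_0$, with $n_0$ large, $f_n=\hat z\circ S(n)$ is defined on $O$ and is $O(e^{-Kn})$ there. By (P4) and (C1), its derivatives up to order $k$ are $O(e^{-\nu n})$ on the $\eta$-neighborhood of $W$. Define
\[
Z(h)=\sum_{n\ge n_0}\pi_n(h)\,f_n\bigl(\D(\Phi_{-n}h)\bigr),\qquad
\pi_n(h)=\chi(\Phi_{-n}h)\prod_{n_0\le i<n}\bigl(1-\chi(\Phi_{-i}h)\bigr).
\]
The $n$th term has $C^k$ norm $O(e^{(\kappa''-\nu)n})$, where $\kappa''$ depends only on $k$ and $\Lambda$. We take $\nu>\kappa''$, so that $Z$ is $C^k$. The weights $\pi_n$ are nonnegative and have sum at most $1$. If $\chi(\Phi_{-n}h)=1$ for some $n\ge n_0$, their sum is $1$ and all later weights vanish.

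\medskip\noindent\emph{The estimate.}
We claim that
\begin{equation}\label{eq:corr}
\|z(u)-Z(\E(u))\|\le Ce^{-\mu t}\qquad\text{for }u=S(t)v\text{ near }p,\quad v\in B .
\end{equation}
For $s\le t$ write $u_{-s}=S(t-s)v$, so that $\Phi_{-s}\E(u)=\E(u_{-s})$. Let $\sigma\le t$ be the length of the last time interval that the orbit spends in $O_1$. If $t_1$ is large and $u$ is close enough to $p$, the following statements hold.
\begin{enumerate}
\item[(a)] If $n\le t-t_1$ and $\chi(\E(u_{-n}))\ne0$, then $u_{-n}\in W$ and $\|u_{-n}-\D(\E(u_{-n}))\|<\eta$.
\item[(b)] If $\sigma<t-t_1$, then $n=\lfloor\sigma\rfloor$ satisfies $n\ge n_0$ and $\chi(\E(u_{-n}))=1$.
\end{enumerate}
For (a), the point $u_{-n}$ is close to $\A$, and the support of $\chi$ misses $\E(\A\setminus W)$. For (b), consider sequences with $u\to p$ and $t-\sigma\to\infty$. The backward orbit of $p$ stays in $\gamma$, so (P2) gives $\sigma\to\infty$. By (P2) again, the points $u_{-\lfloor\sigma\rfloor}$ approach $\Sigma$.

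Consider a term of $Z(\E(u))$ with nonzero weight. If $n\le t-t_1$, then (a), \eqref{eq:dec}, and the bound on $Df_n$ give
\[
f_n\bigl(\D(\E(u_{-n}))\bigr)=f_n(u_{-n})+O\bigl(e^{-\nu n}e^{-\mu(t-n)}\bigr)=z(u)+O(e^{-\mu t}).
\]
If $n>t-t_1$, the value of $f_n$ is $O(e^{-Kn})=O(e^{-\mu t})$.

When $\sigma<t-t_1$, statement (b) shows that only terms of the first kind occur and that their weights sum to $1$. This gives \eqref{eq:corr}. When $\sigma\ge t-t_1$, we have $u\in S(\sigma)O$, so $z(u)=O(e^{-\mu t})$. Then terms of both kinds are $O(e^{-\mu t})$, and \eqref{eq:corr} holds again.

The derivative of $z-Z\circ\E$ at $p$ is a finite-rank perturbation of a Fredholm operator. Lemma~\ref{lem:dec}(a) now shows that $B$ is decodable near $p$, which completes the induction.

\paragraph{Step 6: Combining the constructions.}
By Lemma~\ref{lem:dec}(c), a single model and decoder satisfy \eqref{eq:dec} with rate $\mu$ on a neighborhood $W$ of $\A$. Regard $\D$ as a scale-invariant map on $\R^{d_h}\setminus\{0\}$. Every bounded set is eventually mapped into $B$ and eventually stays in $W$. This gives \eqref{eq:track} for large $t$, and for bounded $t$ its left side is bounded.

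A bounded semigroup of matrices is a contraction semigroup for a suitable inner product, since its eigenvalues on the imaginary axis are semisimple. Use that inner product and renormalize $\E$. Parts 1 and 2 are unaffected. Finally, $h\mapsto\inf_{t\ge0}|e^{t\Lambda}h|$ is Lipschitz and positive on $\E(\mathcal B)$. It is therefore bounded below on the image of each compact subset of $\mathcal B$, which proves part 3.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ms}]
A Morse--Smale flow has a Lyapunov function as in (A2) \cite{Meyer}, and (A3) follows from Gronwall's inequality. Properties (P1)--(P4) hold with $\A$ equal to the whole manifold, and Lemmas~\ref{lem:coh}--\ref{lem:sep} take place in charts.

In Steps 0--4, the linear structure of $X$ is otherwise used only for the decoder near $\Gamma_0$. In finite dimensions, compactness gives a model on $U$ that embeds a neighborhood of $\Gamma_0$. Its inverse, extended to a neighborhood in projective space, is an exact decoder and can be used instead. Hence the manifold has enough models.

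Choose a $C^k$ model that detects the compact unit tangent bundle. It separates all sufficiently close pairs of distinct points, and a further product separates the remaining compact set of pairs. The result is an equivariant injective immersion of a closed manifold into projective space, and therefore an embedding.
\end{proof}

\end{document}
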